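# Optimal Adaptivity Tradeoffs for Non-concave Bandit Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the reward of a bandit is a low-rank polynomial of degree $p$ in $d$ variables, adaptive exploration can lower the sample complexity from $d^{p+1}$ to $d^p$. Huang et al. [HHK+21] obtained this saving with noisy power iterations. We determine how much of it is available to a learner that collects its data in $R$ batches. For every polynomial of fixed rank, we give a matrix recursion that bounds the progress of any algorithm, batch by batch. Noisy subspace iteration attains the bound up to logarithmic factors without knowing the polynomial. In the worst case, an $\varepsilon$-optimal action costs $\tilde\Theta(d^{p+1/S_R}/\varepsilon^2)$ samples, where $S_R=1+(p-1)+\dots+(p-1)^{R-1}$. Thus the rate $\tilde O(d^p)$ requires $\Theta(\log d/\log\log d)$ batches for quadratics, but only $\Theta(\log\log d)$ for higher degrees. We also find the long-horizon minimax regret for rank-one rewards with any fixed number of batches. Here, unlike in multi-armed bandits, choosing the batch lengths adaptively gains a polynomial factor.

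## 1 Introduction

A bandit learner chooses each action after seeing the earlier rewards. In multi-armed and linear bandits, this freedom matters little for the worst-case cost of finding a good action, since a design fixed in advance is nearly optimal.

Non-concave rewards behave differently. For the reward $\langle\theta,a\rangle^2$ on the unit ball, a fixed design needs about $d^3$ samples, while an adaptive learner needs about $d^2$ [LH21, HHK+21]. Huang et al. [HHK+21] reached the analogous rate $d^p$ for orthogonal tensors of order $p$, improving on the bound $d^{p+1}$ from the eluder dimension [RVR13]. Their algorithms estimate a gradient from a batch of samples, move to its direction, and repeat logarithmically many times.

Their lower bound shows that the total number of samples cannot be reduced in the worst case. It says nothing about the number of iterations, which is the main cost when experiments run in parallel or feedback is slow. Nor does it say whether another method could do better on a particular polynomial. This leads to the question:

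<p align="center"><i>How much can be learned about a low-rank polynomial reward in R batches, and can any method learn it faster than power iteration?</i></p>

**Contributions:** We answer this question for every fixed degree and rank.

1. We prove a lower bound for each individual polynomial and each sequence of batch budgets (Theorem 3.2). Noisy subspace iteration matches it (Theorem 3.1). Neither result assumes an eigengap, orthogonality or homogeneity.
2. We deduce that the worst-case sample complexity with $R$ batches is $\tilde\Theta(d^{p+1/S_R}/\varepsilon^2)$ (Theorem 3.5). For fixed $R$, the bounds match up to constants. The iteration count of [HHK+21] is therefore nearly optimal for matrices and can be reduced exponentially for tensors.
3. For rank-one rewards, we determine the long-horizon minimax regret with $B$ batches (Theorem 3.7). Adaptive batch lengths beat fixed ones by a factor $d^{1/7}$ when $B=3$, and the exponent tends to $1/4$ as $B$ grows.

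### 1.1 Related Work

**Non-concave Bandits.** For rank one, the two ends of our tradeoff, a single batch and unlimited adaptivity, are known up to logarithms [LH21, HHK+21, RHJR23]. The closest lower bound is that of Rajaraman, Han, Jiao and Ramchandran [RHJR23] for rewards $g(\langle\theta,a\rangle)$. They show that the squared correlation $x^2$ grows at rate at most $g(x)^2/d$. Their algorithm achieves roughly $g'(x)^2/d^2$, which they conjecture is essentially the true rate. Our bound has this derivative form for polynomial links, and it also covers several hidden directions and batches.

**Batched Bandits.** With $B$ batches, the minimax regret of multi-armed bandits scales as $T^{1/(2-2^{1-B})}$ [PRCS16, GHRZ19]. Gao et al. [GHRZ19] show that, for fixed $B$, adaptive batch lengths do not improve the rate beyond logarithms. Section 3.3 uses the grid from these papers and the case analysis over batch endpoints from [GHRZ19].

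**Matrix/Tensor Power Method.** Our algorithm is a variant of noisy subspace iteration [HP14, HHK+21], combined with sketching ideas [HMT11]. Lower bounds on queries and rounds are known for a fixed spiked matrix or tensor [SER18, KW23, TPCA26]. In those models the noise is part of the instance and cannot be averaged away. In a bandit it can, which lets the learner trade samples for rounds.

**Multi-index Models.** With i.i.d. data, one learned direction can expose another [ABM23], and state evolution bounds the progress of first-order methods [CMW20]. Our recursion plays a similar role for chosen actions and unrestricted algorithms.

**Fisher Information.** The basic step of our lower bound is the integration by parts behind the van Trees inequality [GL95]. We use a localized high-moment version, and feed its conclusion back into the Fisher information of the next batch.

## 2 Preliminaries

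### 2.1 Setup: Batched Polynomial Bandit

Fix a degree $p\ge2$ and a rank $k\ge1$. Actions lie in the unit ball of $\mathbb R^d$. Playing $a_t$ returns $y_t=f(a_t)+\eta_t$, with independent noise $\eta_t\sim N(0,1)$.

**The low-rank polynomial reward case** is
$$\mathcal F_{k,p}=\{f(a)=q(U^\top a):\ U\in\mathbb R^{d\times k},\ U^\top U=I,\ \deg q\le p\}.$$
We call $q$ the *link*, and its coefficients are arbitrary. This class contains the eigenvector and symmetric tensor classes of [HHK+21], and all two-layer polynomial networks of width $k$ and degree $p$.

**The rank-one reward case** is $\mathcal F_1=\{\lambda\langle\theta,a\rangle^p:\ \|\theta\|=1,\ 0\le\lambda\le1\}$.

An *$R$-batch algorithm* chooses the length and all the actions of each batch using only earlier batches and its own randomness. Let $T_r$ be the last round of batch $r$, with $T_0=0$. The algorithm has *budgets* $n_1\le\dots\le n_R$ if $T_r\le n_r$ always. A fully sequential algorithm with $n$ samples is an $n$-batch algorithm.

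The *overlap* of a subspace $W\subseteq\mathbb R^d$ is the $k\times k$ matrix $O(W)=U^\top P_WU$, where $P_W$ is the orthogonal projector. As $a$ ranges over the unit ball of $W$, the vector $U^\top a$ ranges over the image of the unit ball under $O(W)^{1/2}$. So the overlap determines which rewards are available in $W$. We write $a_\perp=a-UU^\top a$.

Constants $c,C$ depend only on $p$ and $k$, and in Section 3.3 also on $B$ where $B$ is fixed. Tildes hide polylogarithmic factors. We take $\delta\le1/3$ and set
$$S_0=0,\qquad S_r=1+(p-1)S_{r-1}.$$

### 2.2 Warm-up: Adapting Existing Arguments

This subsection is informal. Take $f=\lambda\langle\theta,a\rangle^p$ and batches of $\mu d^p/\lambda^2$ samples, and measure progress by $s=d\langle\theta,a\rangle^2$. A random action has $s\approx1$, and a good action has $s\approx d$.

One noisy gradient step sends $s$ to about $\mu s^{p-1}$. After $R$ steps we have $s\approx\mu^{S_R}$, which suggests $\mu=d^{1/S_R}$.

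The usual information bound charges each action its squared mean reward. This allows $s$ to grow to $\mu s^p$, and the extra power compounds over batches. For $p=2$, it cannot rule out $\log\log d$ batches. We remove the extra power by charging each action the squared derivative of the link instead.

## 3 Main results

| Batches | $p=2$ | $p=3$ | any $p\ge3$ |
|---|---|---|---|
| $1$ (*) | $d^3$ | $d^4$ | $d^{p+1}$ |
| $2$ | $d^{5/2}$ | $d^{10/3}$ | $d^{p+1/p}$ |
| $R$ | $d^{2+1/R}$ | $d^{3+1/(2^R-1)}$ | $d^{p+1/S_R}$ |
| unlimited (*) | $d^2$ | $d^3$ | $d^p$ |

*Table 1: Samples needed for an $\varepsilon$-optimal action in $\mathcal F_{k,p}$, omitting $\varepsilon^{-2}$ and logarithms. Rows marked (\*) were known for rank one.*

Write $q(z)=q(0)+\sum_{j=1}^p z^\top Q_jz^{\otimes(j-1)}$. Here $Q_j\in\mathbb R^{k\times k^{j-1}}$ is the flattening of the symmetric coefficient tensor of degree $j$. For positive semidefinite $k\times k$ matrices, define
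$$\Gamma(X)=\sum_{j=1}^pQ_jX^{\otimes(j-1)}Q_j^\top,\qquad \Lambda(J)=J(I+J)^{-1}.$$
The matrix $\Gamma(X)$ measures the gradients of $q$ that are accessible at overlap $X$. The map $\Lambda$ converts a signal-to-noise ratio into an overlap.

Given the budgets and a slack parameter $b\ge1$, our recursion is
$$J_0=\frac bdI,\qquad J_r=b\left(\frac Id+\frac{n_r}{d^2}\,\Gamma(\Lambda(J_{r-1}))\right).\tag{1}$$
The best reward available at overlap $\Lambda(J)$ is
$$\mathrm{val}(J)=\max\{q(z):z^\top(I+J^{-1})z\le1\}.$$

### 3.1 General Low-rank Polynomial Reward ($\mathcal F_{k,p}$)

#### 3.1.1 Upper Bounds via Subspace Iteration

Let $\Theta_j$ be the symmetric coefficient tensor of the degree-$j$ part of $f$. Each iteration estimates the coefficients of $\nabla f$ on the current subspace and moves to a sketch of their span.

> **Algorithm 1: Noisy subspace iteration for polynomial reward.**
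>
> **Input:** a dimension $h$ and variances $\sigma_1^2,\dots,\sigma_R^2$.
>
> **Initialization:** draw a uniformly random $h$-dimensional subspace $W_0$.
>
> For $r=1,\dots,R$:
> 1. Take an orthonormal basis $(v_i)$ of $W_{r-1}$. Let $F$ have columns $\Theta_j(\cdot,v_{i_1},\dots,v_{i_{j-1}})\in\mathbb R^d$, over all $1\le j\le p$ and all index tuples.
> 2. In one batch, obtain $\hat F=F+Z$, where $Z$ has i.i.d. $N(0,\sigma_r^2)$ entries (Lemma A.2).
> 3. Draw a standard Gaussian matrix $\Omega$ with $h$ columns, and set $W_r=W_0+\mathrm{col}(\hat F\Omega)$.
>
> **Output:** $W_R$.

**Theorem 3.1 (Progress of subspace iteration).** Let $b\ge\log(2R/\delta)$ and $n_1\ge d$. With parameters that do not depend on $q$, Algorithm 1 uses at most $Cb^{2p}n_r$ samples in batch $r$ and has $\dim W_R\le Cb$. For every $q$ and $U$, with probability at least $1-\delta$,
$$O(W_R)\succeq\Lambda(J_R).$$
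In particular, $W_R$ contains an action of reward at least $\mathrm{val}(J_R)$.

Locating this action to accuracy $\varepsilon\le1$ takes one more batch of $Cb^{2p}/\varepsilon^2$ samples, which estimates the coefficients of $f$ on $W_R$. Theorem 3.5 avoids this extra batch.

#### 3.1.2 Lower Bounds for Every Link

**Theorem 3.2 (No algorithm is faster).** Let $\ell\ge\log(2R/\delta)$, $d\ge C\ell$ and $b=C\ell^p$. Fix any link $q$ and draw $U$ uniformly. Suppose an $R$-batch algorithm with budgets $(n_r)$, which may know $q$, outputs a subspace $W$ of dimension at most $\ell$. Then with probability at least $1-\delta$,
$$O(W)\preceq\Lambda(J_R).$$
In particular, an output action has reward at most $\mathrm{val}(J_R)$ with probability at least $1-\delta$.

The same matrix appears in both theorems. Since the slack is only polylogarithmic in $R$, the comparison extends to fully sequential algorithms.

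**Corollary 3.3 (Logarithmically many batches always suffice).** Let $n\ge d\ge C\log(2n/\delta)$. For every $q$ there is a number $v$ such that each of the following holds with probability at least $1-\delta$, for uniform $U$:

- Any given sequential algorithm with $n$ samples outputs an action of reward at most $v$.
- Algorithm 1, with $O(\log d)$ batches and $n\,\mathrm{polylog}(n/\delta)$ samples, outputs a subspace of polylogarithmic dimension containing an action of reward at least $v$.

**Example 3.4 (One direction exposes another).** Let $q=z_1^2+z_1z_2^2$, so that $\Gamma(\mathrm{diag}(x,y))\asymp\mathrm{diag}(x+y^2,xy)$. Fix $R$ and $b$, and take $n_r=\mu d^2$ with $\mu\ge1$. Induction in (1) gives
$$\Lambda(J_r)\asymp\mathrm{diag}\Big(\min\{1,\mu^r/d\},\ \min\{1,1/d+\mu^r/d^2\}\Big).$$
Constant overlap with both directions therefore costs $\Theta(d^{2+2/R})$ samples.

#### 3.1.3 Proof Sketch of Theorem 3.2

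Fix a direction $w\in\mathbb R^k$ and reveal all of $U$ except $Uw$. Integration by parts bounds the correlation of any estimate with $Uw$ in terms of the posterior score. This score is a martingale with variance at most $\sum_t\langle w,\nabla q(U^\top a_t)\rangle^2$.

If the actions so far respect the overlap $\Lambda(J_{r-1})$, this sum is at most of order $n_rw^\top\Gamma(\Lambda(J_{r-1}))w$. That gives the next step of (1). A Lipschitz cutoff removes the rare histories in which the learner gets ahead of the recursion. Full proofs are in Appendix B.

### 3.2 Worst-case Sample Complexity

**Theorem 3.5 (Samples versus batches).** Let $0<\varepsilon\le1/4$.

(a) Let $\ell=\log(2R/\delta)$. There is an $R$-batch algorithm that, for every $f\in\mathcal F_{k,p}$, finds an $\varepsilon$-optimal action with probability at least $1-\delta$ using at most
$$CRS_R\,\ell^{2p+1}\,d^{p+1/S_R}/\varepsilon^2$$
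samples. It also estimates each $\Theta_j$, $j\geq1$, to Frobenius error $\varepsilon$.

(b) Let $\ell=\log(6R)$ and $d\ge C\ell^p$, and let $f=4\varepsilon\langle\theta,a\rangle^p$ with $\theta$ uniform. Any $R$-batch algorithm that finds an $\varepsilon$-optimal action with probability at least $1/2$ needs at least
$$c\,\ell^{-p^2}\,d^{p+1/S_R}/\varepsilon^2$$
samples.

Once $S_R\ge\log d$, we have $d^{1/S_R}\le e$ and further batches can be left unused. So the bounds match up to logarithms for all $R$.

For a budget of $d^p\varepsilon^{-2}\log^Ad$ with fixed $A\ge4$, the smallest sufficient number of batches is therefore
$$\Theta\Big(\frac{\log d}{\log\log d}\Big)\ \text{ if }p=2,\qquad(1+o(1))\log_{p-1}\log d\ \text{ if }p\ge3.$$
The proof of Theorem 3.5 is in Appendix C.

### 3.3 Cumulative Regret for Rank-one Reward ($\mathcal F_1$)

Now $T$ rounds are divided into $B\ge2$ batches. We measure the expected cumulative regret in the worst case over $\mathcal F_1$.

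**Corollary 3.6.** If $T\ge d^{p+1}$ and $d\ge C\log^p(6B)$, every $B$-batch algorithm has regret $\tilde\Omega\big(\sqrt{d^{p+1/S_{B-1}}T}\big)$.

*Proof.* The action in a uniformly random round is the output of a $(B-1)$-batch algorithm with at most $T$ samples. Choose $\varepsilon$ so that the bound in Theorem 3.5(b) equals $2T$. That action then fails to be $\varepsilon$-optimal with probability at least $1/2$, so the regret is at least $\varepsilon T/2$. ∎

The learner must also use its batches to discover the scale $\lambda$. Call the grid $(T_r)$ *static* if it is fixed in advance, and *adaptive* otherwise.

**Theorem 3.7 (Static versus adaptive grids).** Fix $B\ge2$ and let $\beta=1/(2-2^{1-B})$. For $d\ge C$ and $T\ge d^{p+1+2^B}$, the minimax regret on $\mathcal F_1$ is
$$\tilde\Theta\big(d^{1-\beta}\cdot d^p(T/d^p)^\beta\big)\ \text{ for static grids},\qquad\tilde\Theta\big(d^{\beta/2}\cdot d^p(T/d^p)^\beta\big)\ \text{ for adaptive grids}.$$

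The ratio is $d^{1-3\beta/2}$, a positive power of $d$ for every $B\ge3$.

The reason for the gap is that one batch detects a signal with $d^p/\lambda^2$ samples, but needs $d^{p+1}/\lambda^2$ to locate it. A learner that has only detected the signal has no good action to play. It can limit its regret only by shortening the next batch. The proof is in Appendix D.

## 4 Conclusion

At fixed degree and rank, recursion (1) describes what any bandit algorithm can learn in each batch. Noisy subspace iteration follows it up to logarithmic factors on every link. The recursion also gives the exact exponent of $d$ in the worst-case sample complexity for every number of batches.

We have not optimized the dependence on $k$ or $p$, and the tradeoff for growing rank remains open. Theorem 3.7 covers rank one and long horizons. The batched cumulative regret for general links is not determined here.

## A Additional Preliminaries

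**Lemma A.1.** The maps $\Gamma$ and $\Lambda$ are monotone in the semidefinite order. We have $\Gamma(tX)\preceq t^{p-1}\Gamma(X)$ for $t\ge1$, and the reverse inequality for $0\le t\le1$. For $X\succ0$,
$$\nabla q(z)\nabla q(z)^\top\preceq p^3\big(1+(z^\top X^{-1}z)^{p-1}\big)\Gamma(X).\tag{2}$$

*Proof.* Kronecker powers are monotone on positive semidefinite matrices, and $\Lambda(J)=I-(I+J)^{-1}$. The scaling bounds hold term by term. Since $\nabla q(z)=\sum_jjQ_jz^{\otimes(j-1)}$, Cauchy–Schwarz gives $\nabla q\nabla q^\top\preceq p^3\Gamma(zz^\top)$. Finally, $zz^\top\preceq(z^\top X^{-1}z)X$. ∎

In particular, the sequence (1) is nondecreasing.

**Lemma A.2.** For unit vectors $v_1,\dots,v_j$, a nonadaptive set of $C\lceil\sigma^{-2}\rceil$ actions yields $\Theta_j(v_1,\dots,v_j)+N(0,\sigma^2)$.

*Proof.* By interpolation, the degree-$j$ part $f_j(a)$ is a fixed linear combination of the values $f(ia/p)$, $0\le i\le p$. By polarization, with uniform signs $\xi_i$,
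$$\Theta_j(v_1,\dots,v_j)=\frac{j^j}{j!}\,\mathbb E_\xi\Big[\xi_1\cdots\xi_j\,f_j\Big(\frac1j\sum_i\xi_iv_i\Big)\Big].$$
Average repeated observations of these finitely many values. If necessary, add independent noise to make the variance exactly $\sigma^2$. ∎

We use chi-square tail bounds and the following fact [DS01]. For $h\ge k$, the singular values of a $k\times h$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt h$ with probability at least $1-2e^{-x^2/2}$. Writing a uniform frame as $G(G^\top G)^{-1/2}$ with $G$ Gaussian gives the next lemma.

**Lemma A.3.** Let $\ell\ge1$, and let $V$ be an orthonormal basis of a uniformly random $h$-dimensional subspace, where $h\ge C\ell$ or $h=d$. With probability at least $1-e^{-\ell}$, all $k$ singular values of $U^\top V$ lie in $[\frac12\sqrt{h/d},\,2\sqrt{h/d}]$.

## B Omitted Proofs for General Low-rank Reward

### B.1 Proof of Theorem 3.1

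Take $h=\min\{d,\lceil C_1b\rceil\}$ and $\sigma_r^2=d/(C_2b^{p+1}n_r)$, choosing first $C_1$ and then $C_2$ large. Since $\dim W_r\le2h$, the matrix $F$ has at most $Cb^{p-1}$ columns. Lemma A.2 and $n_r\ge d$ give the stated batch size.

If $h=d$, then $O(W_R)=I$ and we are done. Otherwise Lemma A.3 gives $O(W_0)\succeq4bI/d\succeq\Lambda(J_0)$ with probability at least $1-e^{-b}$. Assume this, and assume inductively that $O(W_{r-1})\succeq\Lambda(J_{r-1})$.

**Signal and noise.** Let $V$ be the chosen basis of $W_{r-1}$. Then $F=UA$, where $A$ has blocks $Q_j(U^\top V)^{\otimes(j-1)}$. Hence $AA^\top=\Gamma(O(W_{r-1}))$. Write
$$\frac{\sqrt{bn_r}}d\hat F\Omega=UM+N,\qquad M=\frac{\sqrt{bn_r}}dA\Omega,\qquad N=\frac{\sqrt{bn_r}}dZ\Omega.$$
With conditional probability at least $1-e^{-b}$,
$$MM^\top\succeq\frac{bn_r}{d^2}AA^\top,\qquad\|N\|\le\frac14,\qquad\|U^\top N\|\le\frac12\sqrt{b/d}.\tag{3}$$

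For the first bound, the row space of $A$ has dimension at most $k$. So the restriction of $\Omega^\top$ to it has least singular value at least $1$.

For the other two, each column of $\Omega$ has squared norm at most $Cb^{p-1}$. Given $\Omega$, each column of $N$ then has i.i.d. Gaussian entries of variance at most $C/(C_2bd)$. Chi-square bounds give $\|N\|_F^2\le C/C_2$ and $\|U^\top N\|_F^2\le Cb/(C_2d)$, with $C$ independent of $C_2$.

**The new overlap.** Let $J=bI/d+MM^\top$, so that $J\succeq J_r$. Fix $z\in\mathbb R^k$ and put $x=J^{-1}z$. Let $a_0$ be the shortest vector in $W_0$ with
$$U^\top a_0=bx/d-U^\top NM^\top x.$$
By (3) and $O(W_0)\succeq4bI/d$, we have $\|a_0\|\le\frac12\sqrt{b/d}\,\|x\|+\frac14\|M^\top x\|$.

The vector $a=a_0+(UM+N)M^\top x$ lies in $W_r$ and satisfies $U^\top a=z$. Moreover,
$$\|a_\perp\|^2\le\tfrac14\big(\sqrt{b/d}\,\|x\|+\|M^\top x\|\big)^2\le x^\top Jx=z^\top J^{-1}z.$$
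Thus $z^\top O(W_r)^{-1}z\le\|a\|^2\le z^\top(I+J^{-1})z$ for every $z$. This gives $O(W_r)\succeq\Lambda(J)\succeq\Lambda(J_r)$.

The total failure probability is at most $(R+1)e^{-b}\le\delta$. ∎

### B.2 Proof of Theorem 3.2

**Lemma B.1 (Localized van Trees inequality).** Let $\theta$ have a smooth positive density $\pi$ on the sphere $\mathbb S^D$, with score $s=\nabla\log\pi$. Let $\chi:\mathbb S^D\to[0,1]$ be $\kappa$-Lipschitz, and let $1\le m\le D/6$ be an integer. Let $Y$ be the cotangent of the angle between $\theta$ and a fixed subspace of dimension $h\le m$, with $Y=0$ if $h=0$. Then
$$\|\chi Y\|_{L^{2m}}\le\sqrt{\frac{6m}D}+\frac2D\big(\|\chi s\|_{L^{2m}}+2m\kappa\big).$$

*Proof.* Assume $h\ge1$. Let $\varphi$ be the angle and let $e=\nabla\varphi$, a unit vector field. The volume element is proportional to $\cos^{h-1}\varphi\,\sin^{D-h}\varphi$, so $\operatorname{div}e=(D-h)Y-(h-1)/Y$. Since $\partial_\varphi Y=-(1+Y^2)$,
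$$\operatorname{div}(Y^{2m-1}e)=(D-h-2m+1)Y^{2m}-(h+2m-2)Y^{2m-2}.$$

Apply the divergence theorem to $\pi\chi^{2m}Y^{2m-1}e$. The boundary flux is $O(\varphi^{D-h-2m+1})$ as $\varphi\to0$, and it vanishes as $\varphi\to\pi/2$. The quantity $x=\|\chi Y\|_{L^{2m}}$ is finite because $2m\le D-h$. Hölder's inequality and $\chi\le1$ now give
$$\frac D2x^{2m}\le3m\,x^{2m-2}+x^{2m-1}\big(\|\chi s\|_{L^{2m}}+2m\kappa\big).$$
Divide by $x^{2m-2}$ and solve the quadratic inequality. ∎

**Lemma B.2.** Let $\eta_t$ be standard Gaussian innovations, and let $g_t$ be predictable vectors with $\sum_t\|g_t\|^2\le v$. Then $\|\sum_t\eta_tg_t\|_{L^{2m}}^2\le(2m-1)v$.

*Proof.* Realize the $\eta_t$ as Brownian increments, so that the sum is the endpoint of a continuous martingale $M$. Let $\langle M\rangle$ be its quadratic variation, summed over coordinates. By Itô's formula, $\big(\|M\|^2+(2m-1)(v-\langle M\rangle)\big)^m$ is a nonnegative local supermartingale. Take expectations. ∎

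We now prove the theorem. Put $m=\lceil\ell\rceil+p$ and $\alpha=C_0m$, where $C_0\ge1$ is chosen in Step 2. Define
$$K_0=\frac Id,\qquad K_r=\frac Id+(4\alpha)^{p-1}\frac{n_r}{d^2}\Gamma(\Lambda(K_{r-1})).$$
For $b\ge(4\alpha)^p$, induction gives $\alpha K_r\preceq J_r$. So it suffices to show that $O(W)\preceq\Lambda(\alpha K_R)$.

Let $\mathcal H_r$ consist of the first $r$ batches and the algorithm's randomness. Write $z_t=U^\top a_t$. Set $N_0=0$ and
$$N_r=\Big(\frac1{n_r}\sum_{t\le T_r}\big(z_t^\top\Lambda(K_{r-1})^{-1}z_t\big)^m\Big)^{1/(2m)},\qquad\chi_r=\min\big\{1,(2-N_r/\sqrt\alpha)_+\big\}.$$
Thus $N_r$ measures how far the actions so far exceed the predicted overlap.

**Step 1: the data limit every estimate.** We claim the following for $0\le r\le R$ and any subspace $W'$ of dimension at most $m$ determined by $\mathcal H_r$. There is a random variable $X\ge0$ such that
$$a^\top UK_r^{-1}U^\top a\le X\|a_\perp\|^2\ \ \text{for all }a\in W',\qquad\|\chi_r^2X\|_{L^m}\le C_1m,\tag{4}$$
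where $C_1$ does not depend on $C_0$.

Fix a unit vector $w\in\mathbb R^k$. Write $U=U_0+\theta w^\top$, where $\theta=Uw$. Given $U_0$, the vector $\theta$ is uniform on the unit sphere of $E=\mathrm{col}(U_0)^\perp$. This sphere has dimension $D=d-k$.

Given also $\mathcal H_r$, the density of $\theta$ is proportional to $\exp\big(-\frac12\sum_{t\le T_r}(y_t-q(U^\top a_t))^2\big)$. Its score at the true parameter is
$$s=\sum_{t\le T_r}\eta_t\,\langle w,\nabla q(z_t)\rangle\,(a_t)_\perp.$$

On the event $\chi_r>0$ we have $N_r^2<4\alpha$. For $r\ge1$, inequality (2) and Jensen's inequality then give
$$\sum_{t\le T_r}\langle w,\nabla q(z_t)\rangle^2\le p^3n_r\big(1+(4\alpha)^{p-1}\big)\,w^\top\Gamma(\Lambda(K_{r-1}))w\le v,$$
where $v=2p^3d^2\,w^\top K_rw$.

Given $U$, the coefficients of the $\eta_t$ in $s$ are predictable. Stop the sum just before the left side above would exceed $v$. This leaves $s$ unchanged when $\chi_r>0$. So Lemma B.2 gives $\|\chi_rs\|_{L^{2m}}\le\sqrt{2mv}$. For $r=0$, the score is zero and the same bound holds.

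For a fixed history, $N_r$ is $\sqrt{d+1}$-Lipschitz in $\theta$, because $\Lambda(K_{r-1})^{-1}\preceq(d+1)I$. Hence $\chi_r$ is $\sqrt{2d/m}$-Lipschitz.

Let $Y_w$ be the cotangent of the angle between $\theta$ and the subspace $P_EW'$. Apply Lemma B.1 conditionally on $(U_0,\mathcal H_r)$, and then apply Minkowski's inequality. Since $w^\top K_rw\ge1/d$ and $D\ge d/2$,
$$\|\chi_rY_w\|_{L^{2m}}^2\le Cm\,w^\top K_rw,$$
with $C$ independent of $C_0$.

For $a\in W'$ we have $P_Ea=\langle w,U^\top a\rangle\theta+a_\perp$. Therefore $|\langle w,U^\top a\rangle|\le Y_w\|a_\perp\|$. The claim follows with $X=\sum_wY_w^2/(w^\top K_rw)$, summed over an orthonormal eigenbasis of the deterministic matrix $K_r$.

**Step 2: passing to the next batch.** Let $r<R$. For each $t\le n_{r+1}$, the vector $a_t\mathbf 1\{t\le T_{r+1}\}$ is determined by $\mathcal H_r$. Apply (4) to its span and use $\Lambda(K_r)^{-1}=I+K_r^{-1}$. Averaging over $t$ gives
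$$\mathbb E\big[\chi_r^{2m}N_{r+1}^{2m}\big]\le(1+C_1m)^m.$$
Choose $C_0=e(1+C_1)$. Since $\chi_r=1$ when $N_r^2\le\alpha$, Markov's inequality gives
$$\mathbb P\big(N_r^2\le\alpha,\ N_{r+1}^2>\alpha\big)\le e^{-m}.$$
It follows that $N_R^2\le\alpha$ with probability at least $1-Re^{-m}$.

**Step 3: the output.** Apply (4) with $r=R$ and $W'=W$. Markov's inequality gives $\mathbb P(N_R^2\le\alpha,\ X>\alpha)\le e^{-m}$. So $X\le\alpha$ with probability at least $1-(R+1)e^{-m}\ge1-\delta$.

On this event, every $a\in W$ with $z=U^\top a$ satisfies
$$z^\top\big(I+(\alpha K_R)^{-1}\big)z\le\|z\|^2+\|a_\perp\|^2=\|a\|^2.$$
This is equivalent to $O(W)\preceq\Lambda(\alpha K_R)$. ∎

### B.3 Proof of Corollary 3.3

Take $b=C\log^p(2n/\delta)$. Let $J_r$ and $J_r'$ be the sequences (1) with constant budgets $n$ and $2^{p-1}n$, respectively.

The matrices $\Lambda_r=\Lambda(J_r')$ are nondecreasing and lie between $I/(d+1)$ and $I$. Whenever $\Lambda_{r+1}\not\preceq2\Lambda_r$, the determinant more than doubles. So $\Lambda_{r+1}\preceq2\Lambda_r$ for some $r\le k\log_2(d+1)$. For this $r$, Lemma A.1 gives
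$$b\big(I/d+nd^{-2}\Gamma(\Lambda_{r+1})\big)\preceq J_{r+1}'.$$
By induction, $J_i\preceq J_{r+1}'$ for every $i$.

Set $v=\mathrm{val}(J_n)$. Theorem 3.2 with $R=n$ gives the first assertion. Theorem 3.1 with $\lceil k\log_2(d+1)\rceil+1$ batches and budgets $2^{p-1}n$ gives the second. ∎

## C Proof of Theorem 3.5

### C.1 The Upper Bound

Put $\mu=d^{1/S_R}$. For a tensor $\Theta$, let $\Theta(A_1,\dots,A_p)$ be the form $(x_i)\mapsto\Theta(A_1x_1,\dots,A_px_p)$. Its Frobenius norm is at most $\|\Theta\|_F\prod_i\|A_i\|$.

**Lemma C.1.** Let $\gamma>0$. If all budgets are at least $2^{p-1}\mu d^p/\gamma$, then for every link,
$$\operatorname{tr}\big[(I+J_R)^{-1}\Gamma(I)\big]\le k\gamma S_R.$$

*Proof.* Let $P_0=I$, and let $P_r$ project onto the eigenvectors of $\Gamma(P_{r-1})$ with eigenvalue at least $\gamma$. Put $x_r=\mu^{S_r}/d\le1$.

We have $J_0\succeq x_0P_0$. If $J_{r-1}\succeq x_{r-1}P_{r-1}$, then $\Lambda(J_{r-1})\succeq\frac12x_{r-1}P_{r-1}$. Lemma A.1 then gives
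$$J_r\succeq(x_r/\gamma)\,\Gamma(P_{r-1})\succeq x_rP_r.\tag{5}$$

Let $e_r=\operatorname{tr}[(I-P_r)\Gamma(I)]=\sum_j\|(I-P_r)Q_j\|_F^2$. The projector $I-P_r^{\otimes(j-1)}$ is at most the sum of the $j-1$ projectors that apply $I-P_r$ to one factor. By symmetry of the coefficient tensors,
$$\operatorname{tr}[\Gamma(I)-\Gamma(P_r)]\le(p-1)e_r.$$
Split $\Gamma(I)$ into $\Gamma(P_{r-1})$ and a positive semidefinite remainder. This gives $e_r\le k\gamma+(p-1)e_{r-1}$, and hence $e_r\le k\gamma S_r$.

Since $x_R=1$, (5) gives $\Gamma(P_{R-1})\preceq\gamma J_R$. The same splitting bounds the trace in the lemma by $k\gamma+(p-1)e_{R-1}\le k\gamma S_R$. ∎

By Lemma A.2, we may estimate the homogeneous parts of $f$ separately and in parallel. The linear part costs $C\ell d^2/\varepsilon^2$ samples. For a degree $2\le j<p$, the exponent of $d$ in the claimed bound is at most $j+1\le p$.

It therefore suffices to estimate one tensor $\Theta=\Theta_p$ to error $C\varepsilon$. A maximizer of the estimated polynomial is then $C\varepsilon$-optimal, and we rescale $\varepsilon$ and $\delta$ by constants.

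**The first $R-1$ batches.** Let $V$ be an orthonormal basis of a random subspace of dimension
$$d'=\min\{d,\lceil C\ell\mu^{S_{R-1}}\rceil\}.$$
Put $\rho=\sqrt{d'/d}$, $\bar V=V/\rho$ and $\bar\Theta=\Theta(\bar V,\dots,\bar V)$. By Lemma A.3, the singular values of $U^\top\bar V$ lie in $[1/2,2]$.

We find a projector $\Pi$ on $\mathbb R^{d'}$ of rank at most $C\ell$ with
$$\|\bar\Theta(I-\Pi,I,\dots,I)\|_F\le\varepsilon.\tag{6}$$
If $R=1$, take $\Pi=I$. Otherwise, run Algorithm 1 for $R-1$ batches on $x\mapsto\Theta(Vx,\dots,Vx)$, with $b=C\ell$. Let $\Pi$ project onto its output $W$.

Let $O$, $\Gamma$ and $J_r$ now refer to this restricted problem. By Theorem 3.1,
$$\rho^{2p}\|\bar\Theta(I-\Pi,I,\dots,I)\|_F^2=\operatorname{tr}[(I-O(W))\Gamma(I)]\le\operatorname{tr}[(I+J_{R-1})^{-1}\Gamma(I)].$$
Lemma C.1 with $\gamma=\varepsilon^2\rho^{2p}/(kS_{R-1})$ gives (6). The budget it requires is
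$$2^{p-1}(d')^{p+1/S_{R-1}}/\gamma\le CS_R\,\ell\,\mu d^p/\varepsilon^2.$$
Each batch uses at most $C\ell^{2p}$ times this many samples.

**The last batch.** Put $L_*=(U^\top\bar V)^+U^\top$. Then $\|L_*\|\le2$ and $U^\top\bar VL_*=U^\top$. Hence
$$\Theta=\bar\Theta(L_*,\dots,L_*),\qquad\Theta(I,\bar V,\dots,\bar V)=\bar\Theta(L_*,I,\dots,I).$$

Use Lemma A.2 to obtain estimates $\tilde\Theta$ of $\bar\Theta(\Pi,\dots,\Pi)$ and $\tilde F$ of $\Theta(I,\bar V\Pi,\dots,\bar V\Pi)$, each with Frobenius error at most $\varepsilon$. In a basis of the range of $\Pi$, these have at most $C\ell^p$ and $Cd\ell^{p-1}$ entries. Since $\rho^2\ge\mu^{S_{R-1}}/d$, the cost is at most
$$C\ell^{2p}\big(\rho^{-2p}+d^2\rho^{-2(p-1)}\big)/\varepsilon^2\le C\ell^{2p}\mu d^p/\varepsilon^2.$$

By (6) and symmetry, $\tilde\Theta$ is within $C\varepsilon$ of $\bar\Theta$, and $\tilde F$ is within $C\varepsilon$ of $\bar\Theta(L_*,I,\dots,I)$. Let $L$ solve the convex problem
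$$\min_{\|L\|\le2}\|\tilde\Theta(L,I,\dots,I)-\tilde F\|_F.$$
The matrix $L_*$ is feasible with value at most $C\varepsilon$. Therefore $\|\bar\Theta(L-L_*,I,\dots,I)\|_F\le C\varepsilon$.

Replacing $L_*$ by $L$ one argument at a time, and using the symmetry of $\bar\Theta$, gives $\|\tilde\Theta(L,\dots,L)-\Theta\|_F\le C\varepsilon$. ∎

### C.2 The Lower Bound

Suppose the algorithm uses at most $n$ samples. Apply Theorem 3.2 with $k=1$, $\delta=1/3$, all budgets equal to $n$, and $q(z)=\lambda z^p$ with $\lambda=4\varepsilon$. An $\varepsilon$-optimal action has $\langle\theta,a\rangle^2\ge3/4$. So success with probability $1/2$ forces $J_R\ge1$.

Put $s_r=dJ_r/b$ and $\nu=b^{p-1}n\lambda^2/d^p$. Then
$$s_0=1,\qquad1\le s_r\le1+\nu s_{r-1}^{p-1},\qquad s_R\ge d/b>2.$$
If $\nu\le2^{1-p}$, induction gives $s_r\le2$ for all $r$. Hence $\nu>2^{1-p}$.

Induction also gives $s_R\le(1+\nu)^{S_R}$. Therefore $2^p\nu\ge1+\nu\ge d^{1/S_R}/b$. This rearranges to $n\ge c\,b^{-p}d^{p+1/S_R}/\varepsilon^2$, with $b=C\ell^p$. ∎

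## D Proof of Theorem 3.7

Let $G$ be the claimed regret without logarithms. Put $A=d^{p+1}$ for static grids and $A=d^p$ for adaptive grids. Define
$$t_0=0,\qquad\lambda_0=1,\qquad t_i=G/\lambda_{i-1},\qquad\lambda_i=\sqrt{A/t_i}=(A/G)^{1-2^{-i}}.$$
Direct substitution gives $t_B=T$ in the static case and $t_B=\sqrt d\,T$ in the adaptive case. The assumption on $T$ gives $G/A\ge d^{2^{B-1}}$. So in both cases,
$$t_1\ge d^{p+1},\qquad t_{i+1}\ge d\,t_i\ \ (i<B),\qquad G=T\sqrt{d^{p+1}/t_{B-1}},\qquad G^2\ge d^{p+1}T.\tag{7}$$

### D.1 The Upper Bounds

Appendix C.1 with $R=1$ and $\delta=T^{-2}$ supplies two procedures, each using one batch of $n$ samples. Their failure events contribute $O(1)$ to the expected regret.

- **Detection.** Estimate only $\bar\Theta$, whose norm lies in $[2^{-p}\lambda,2^p\lambda]$. This gives a number $\bar\lambda$ with $\lambda\le\bar\lambda\le\tilde O(\lambda+\sqrt{d^p/n})$.
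- **Estimation.** Estimate $\Theta$ and round to the nearest tensor $\hat\lambda\hat\theta^{\otimes p}$ from $\mathcal F_1$. Its error is at most $\epsilon=\tilde O(\sqrt{d^{p+1}/n})$. In particular, $\bar\lambda=\hat\lambda+\epsilon$ lies in $[\lambda,\lambda+2\epsilon]$.

The squared estimation error equals $(\lambda-\hat\lambda)^2+2\lambda\hat\lambda(1-\langle\theta,\hat\theta\rangle^p)$. Treating $\lambda\ge2\epsilon$ and $\lambda<2\epsilon$ separately shows that playing $\hat\theta$ has regret at most $8\min\{\epsilon,\epsilon^2/\lambda\}$ per round.

Start with $\bar\lambda_0=1$. In batch $i<B$, spend $\lceil G/\bar\lambda_{i-1}\rceil$ rounds on one of the two procedures. Let $\bar\lambda_i$ be the larger of its bound $\bar\lambda$ and $\lambda_i$. These rounds cost regret $O(G)$, since $\lambda\le\bar\lambda_{i-1}$. The two algorithms differ as follows.

- **Static grid.** Batch $i<B$ has length $\lceil t_i\rceil$. It runs Estimation, and plays the previous $\hat\theta$ in its remaining rounds.
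- **Adaptive grid.** Batch $i<B$ ends with its procedure. This is Detection for $i<B-1$ and Estimation for $i=B-1$.

Both play the latest $\hat\theta$ throughout batch $B$, and both stop at round $T$.

Since $\sqrt{A\lambda/G}\le\lambda+A/G\le\lambda+\lambda_i$, induction gives $\bar\lambda_i=\tilde O(\lambda+\lambda_i)$ in both cases. An estimate made in batch $i$ therefore has $\epsilon^2=\tilde O(\lambda d^{p+1}/G+d^{p+1}/t_i)$. Its regret per round is
$$\tilde O\Big(d^{p+1}/G+\sqrt{d^{p+1}/t_i}\Big).$$
In the static case it is played at most $\lceil t_{i+1}\rceil$ times. In the adaptive case $i=B-1$, and it is played at most $T$ times. By (7), the total regret is $\tilde O(G)$ in both cases. ∎

### D.2 The Lower Bounds

Draw $\theta$ uniformly, and let $\mathbb P_0$ be the law of the interaction when all rewards are pure noise. We compare with pure noise as in [HHK+21].

To *mute* an initial segment of at most $t$ rounds means to replace its rewards by pure noise. In the muted experiment, the actions in that segment are independent of $\theta$. Since $\mathbb E\langle\theta,a\rangle^{2p}\le Cd^{-p}$, the chain rule and Pinsker's inequality bound the total variation distance from the true experiment by
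$$C\lambda\sqrt{t/d^p}.\tag{8}$$

**Lemma D.1.** Let $1\le i<B$ and $t\ge d^{p+1}$. Suppose that $\mathbb P_0(T_{i-1}\le t/d,\ T_i\le t)\ge0.9$, and that $T_{i+1}\ge N$ always. Then the worst-case regret is at least $cN\sqrt{d^{p+1}/t}$.

*Proof.* Take $\lambda=c_1\sqrt{d^{p+1}/t}$ and mute the rounds up to $\min\{T_{i-1},t/d\}$. For small $c_1$, (8) is at most $0.1$.

The event in the hypothesis is determined by the muted rounds and the algorithm's randomness. On this event, batch $i$ consists of at most $t$ actions chosen independently of $\theta$. An action drawn uniformly from the first $N$ rounds is then the output of a one-batch algorithm.

Apply Theorem 3.2 with $R=k=1$ and $\delta=0.1$. Here $b$ is a constant, and $J_1\le b/d+b^pc_1^2<1$ for small $c_1$ and large $d$. So in the true experiment, the sampled action has $\langle\theta,a\rangle^2\le1/2$ with probability at least $0.7$. The regret is therefore at least $0.35\lambda N$. ∎

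**Static grids.** Let $j$ be the first index with $T_j\ge t_j$. It exists because $T_B=t_B$.

If $j=1$, take $\lambda=1$. The first batch is independent of $\theta$, so its regret is at least $(1-1/d)t_1=\Omega(G)$.

If $j>1$, then $T_{j-1}\le t_{j-1}$ and $T_{j-2}\le t_{j-1}/d$. Lemma D.1 with $i=j-1$, $t=t_{j-1}$ and $N=T_j$ gives regret at least $c\,t_j\lambda_{j-1}=cG$.

**Adaptive grids.** Suppose the worst-case regret is at most $c_3G$. For $1\le i<B$, let
$$E_i=\{T_{i-1}\le t_{i-1},\ T_i>t_i\}.$$
Take $\lambda=c_2\lambda_{i-1}$ and mute the rounds up to $\min\{T_{i-1},t_{i-1}\}$. By (8), this changes probabilities by at most $Cc_2$.

In the muted experiment, $E_i$ has probability $\mathbb P_0(E_i)$. On $E_i$, the first $T_i$ actions are independent of $\theta$. By Markov's inequality, their average of $\langle\theta,a_t\rangle^2$ exceeds $1/2$ with probability at most $2/d$. Otherwise their regret is at least $\lambda t_i/2=c_2G/2$. Hence
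$$\mathbb P_0(E_i)\le2/d+Cc_2+2c_3/c_2.$$

Choose $c_2$ small, then $c_3$ small, and take $d$ large, so that the right side is at most $0.1/B$. Then with $\mathbb P_0$-probability at least $0.9$, we have $T_i\le t_i$ for all $i<B$.

Now apply Lemma D.1 with $i=B-1$, $t=t_{B-1}$ and $N=T$. By (7), the regret is at least $cG$. So every algorithm has worst-case regret at least $\min\{c,c_3\}\,G$. ∎
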